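# OPTIMALITY BY AVERAGING: A SHORT PROOF OF KKT CONSISTENCY FOR OPTIMALITY-AWARE PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projection layers keep learned decisions feasible, but gradient descent through them can stop at points that violate the KKT conditions. Optimality-Aware (OA) projection counters this with a vanishing radial correction. Its main theorem states that, under two geometric conditions, convergent iterates have KKT limits. The existing proof constructs an escape direction at each spurious point and bounds the drift uniformly over a neighborhood. We give a shorter proof that needs neither step. Averaging the updates produces one linear equation for the limiting gradient, and one inner product shows that its only solution is zero. The argument proves the theorem in full, removes its stationarity hypothesis, and also gives its extension to linear probing.

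## 1 INTRODUCTION

A learned decision often has to lie in a prescribed polyhedron, and orthogonal projection (OP) is a natural way to put it there. The derivative of OP, however, discards the part of the gradient normal to the active face. Training can therefore stall at a decision that is not a KKT point.

Anonymous (2026), called *the source* below, addresses this with OA projection. The method mixes OP with the Soft-Radial (SR) map of Schneider & Kuhn (2026), using a weight $\alpha_k$ driven by the KKT residual. The source's main result is its Theorem 6, on the KKT consistency of limits, which its Theorem 7 extends to linear probing. Both rest on a local instability analysis. An escape vector is constructed in two cases and tested against every active branch of the SR map, and the resulting margin is made uniform in the point and in the mixing weight.

We use the assumed convergence of the iterates at the start of the proof instead of at the end. The steps form a convergent series, so dividing their partial sums by a divergent quantity gives zero in the limit. Dividing by the total step size shows that the limiting gradient $g$ is normal to the active face. Dividing the normal components by the total correction then shows that $g$ is fixed by a linear map of rank at most one. That map fixes no nonzero vector.

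This note makes three contributions.

- We prove the source's Theorem 6 by this argument, without its lemmas and without its assumption that the limit is stationary.
- We obtain its Theorem 7 from the same proposition by changing the weights.
- We show by a planar example that the geometric hypothesis behind the final inner product cannot be dropped.

The source's Theorem 5, on cluster points of general stochastic training, is a separate result that we neither use nor reprove.

## 2 RELATED WORK

**Hard constraint enforcement.** Schneider & Kuhn (2026) show that the SR map is strictly monotone along rays and that its Jacobian is invertible wherever it exists. This does not control the restriction of the Jacobian to normal directions, which is what OA projection requires. The OA method and both KKT theorems are due to the source, whose proofs are the only earlier ones we know. Our final inner product uses the same radial cancellation as the identity following its equation (48). The ideas of isolating one training sample and counting its appearances in consecutive batches also come from the source.

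**Averaging and vanishing perturbations.** It is classical that the weighted mean velocity of a bounded sequence tends to zero. Bolte et al. (2020, eq. (1)) call this global oscillation compensation. It is also well known that a vanishing, non-integrable perturbation imposes a second optimality condition on the limit; see, for example, Attouch & Czarnecki (2016). Our proof applies these two ideas to OA projection.

**Identification of active faces.** The stability of the projected face under a nondegeneracy condition is standard (Burke & Moré, 1988). We include the short proof for polyhedra.

## 3 OPTIMALITY-AWARE PROJECTION

### 3.1 Problem Statement: KKT points on a polyhedron

Let $\mathcal C$ be a nonempty polyhedron and $\ell$ a continuously differentiable loss, with the context suppressed. As in the source, we work in the affine hull of $\mathcal C$. We take the anchor $y_0\in\operatorname{ri}\mathcal C$ as the origin, so that in orthonormal coordinates

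$$\mathcal C=\{y\in\mathbb R^d:\langle n_j,y\rangle\le 1,\ j=1,\dots,m\}.$$

Write $\Pi$ for the orthogonal projection onto $\mathcal C$. The normal cone $N_{\mathcal C}(y)$ is generated by the $n_j$ active at $y$. The KKT residual of a raw point $u$ is

$$r(u):=\operatorname{dist}\big(-\nabla\ell(\Pi(u)),\,N_{\mathcal C}(\Pi(u))\big).$$

It vanishes exactly when $\Pi(u)$ is a KKT point. Returning to a larger ambient space only adds the orthogonal complement of the hull to every normal cone. This changes neither the residual nor any hypothesis below.

### 3.2 The OA Map and Its Training Direction

Let $\rho:[0,\infty)\to(0,1)$ be continuously differentiable with $\rho'>0$, and put

$$s(u):=\max\{1,\langle n_1,u\rangle,\dots,\langle n_m,u\rangle\},\qquad \phi(u):=\frac{\rho(\|u\|^2)}{s(u)}>0,\qquad c(u):=\frac{2\rho'(\|u\|^2)}{\rho(\|u\|^2)}>0.$$

The largest $\lambda\in[0,1]$ with $\lambda u\in\mathcal C$ is $1/s(u)$. Hence the radial endpoint is $q_{\rm R}(u)=u/s(u)$, and the SR map is $p_{\rm SR}(u)=\phi(u)u$.

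**Definition 1 (OA projection; Anonymous, 2026).** *For $\alpha\in[0,1]$, the OA map and its training direction are*

$$p_{\rm OA}(u;\alpha):=(1-\alpha)\Pi(u)+\alpha\,p_{\rm SR}(u),$$

$$G(u,\alpha):=\big[(1-\alpha)J_{\rm H}(u)+\alpha J_{\rm SR}(u)\big]^{\mathsf T}\nabla\ell\big(p_{\rm OA}(u;\alpha)\big).$$

Here $J_{\rm H}(u)$ is the orthogonal projector onto the subspace orthogonal to all $n_j$ active at $\Pi(u)$. The matrix $J_{\rm SR}(u)$ comes from the product rule:

$$J_{\rm SR}(u)^{\mathsf T}g=\phi(u)\Big[g+\langle g,u\rangle\Big(c(u)\,u-\frac{a}{s(u)}\Big)\Big],\qquad a\in\partial s(u). \tag{1}$$

The set $\partial s(u)$ is the convex hull of the gradients, $0$ or $n_j$, of the pieces attaining the maximum in $s(u)$. Thus (1) allows every convex combination of active branch Jacobians. This includes the Clarke Jacobian used in the source's proof. The choice of $a$ may vary arbitrarily between steps.

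Training uses deterministic step sizes $\gamma_k>0$ and a deterministic schedule $\eta_k\in[0,1]$ with $\eta_k\to0$. The response function $\psi:[0,\infty)\to[0,1]$ is continuous and nondecreasing, and vanishes exactly at $0$. Given residual statistics $\mathcal R_k$, the mixing weights are $\alpha_0=1$ and $\alpha_k=\eta_k\psi(\mathcal R_{k-1})$ for $k\ge1$. In particular, $\alpha_k\to0$.

## 4 THEORETICAL ANALYSIS

This section states the two guarantees. Their complete proofs are in Appendix A.

### 4.1 Convergence to KKT Points

Given $\bar u$, let $\bar y:=\Pi(\bar u)$. Let $F$ be the face with $\bar y\in\operatorname{ri}F$, and let $T_F:=\operatorname{span}(F-F)$. Denote the orthogonal projectors onto $T_F$ and $T_F^\perp$ by $P$ and $Q$. The source imposes the following two conditions.

**Assumption 1 (Geometry of the limit).**

- *(a) Nondegeneracy: $\bar u-\bar y\in\operatorname{ri}N_{\mathcal C}(\bar y)$.*
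- *(b) Alignment: $N_{\mathcal C}(q_{\rm R}(\bar u))\subseteq T_F^\perp$.*

In output space, the iteration is

$$u_{k+1}=u_k-\gamma_kG(u_k,\alpha_k),\qquad \mathcal R_k=r(u_k). \tag{2}$$

**Theorem 2 (KKT consistency).** *Suppose that the iterates (2) converge to a point $\bar u$ satisfying Assumption 1, and that $\sum_k\gamma_k\eta_k=\infty$. Then*

$$0\in\nabla\ell(\bar y)+N_{\mathcal C}(\bar y).$$

This is the source's Theorem 6 without the hypothesis that $\bar u$ is stationary for $\ell\circ\Pi$. The proof shows that infinite total correction, $\sum_k\gamma_k\alpha_k=\infty$, forces the limiting gradient to vanish. A positive limiting residual would produce infinite total correction, and so cannot occur.

### 4.2 Linear Probing

Now take $N$ samples with $C^1$ losses $\ell_i$ and frozen feature vectors $h_i$, including the bias coordinate. The raw output on sample $i$ is $Wh_i$. Write $G_i$ and $r_i$ for the direction and residual associated with $\ell_i$.

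We use the sampling model of the source's Appendix C.2. Batches are independent and have size between $1$ and $B$. Each batch contains any given sample with probability at least $p>0$. If $\beta_{k,i}$ is the fraction of batch $k$ occupied by sample $i$, the algorithm reads

$$W_{k+1}=W_k-\gamma_k\sum_{i}\beta_{k,i}\,G_i(W_kh_i,\alpha_k)\,h_i^{\mathsf T},\qquad \mathcal R_k=\Big(\sum_i\beta_{k,i}\,r_i(W_kh_i)^2\Big)^{1/2}. \tag{3}$$

**Theorem 3 (KKT consistency under linear probing).** *Let $h_1,\dots,h_N$ be linearly independent, and let $\sum_k\gamma_k\eta_k=\infty$. Suppose that, almost surely, $W_k\to\bar W$ and every $\bar u_i:=\bar Wh_i$ satisfies Assumption 1. Then, almost surely, every $\bar y_i:=\Pi(\bar u_i)$ satisfies $0\in\nabla\ell_i(\bar y_i)+N_{\mathcal C}(\bar y_i)$.*

Linear independence is the source's condition $\widetilde H\widetilde H^{\mathsf T}\succ0$. This is therefore its Theorem 7, again without the stationarity hypothesis.

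## 5 COMPARISON WITH THE ORIGINAL PROOF

Table 1 records which parts of the original argument are removed or replaced.

*Table 1: Steps in Appendix C of the source and their counterparts here.*

| Original proof | This proof |
|---|---|
| Reduction to a spurious stationary point outside $\mathcal C$ | Not needed |
| Two-case construction of an escape vector common to all branches | One inner product, with no cases |
| Escape margin made uniform over branches, nearby points and small $\alpha$ | One equation at the point $\bar u$ |
| For probing: Kronecker lifting, samplewise stationarity and a second escape argument | One dual vector and the same proposition |
| For sampling: parity splitting and a Laplace-transform bound | The zero–one law and a first moment |

The one remaining calculation relies on alignment. The next result, proved in Appendix B, shows that some such condition is needed. It plays no part in the proofs of Theorems 2 and 3.

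**Proposition 4 (Alignment cannot be dropped).** *Theorem 2 is false without Assumption 1(b), even when $d=2$, the loss is convex, and $\bar u$ is stationary for $\ell\circ\Pi$.*

## 6 CONCLUSION

KKT consistency of OA projection follows from averaging the updates at two scales. The step sizes remove the tangential part of the limiting gradient, and the correction weights remove the normal part. Because the weights in this argument are arbitrary, it covers both output-space descent and mini-batch linear probing. As in the source, convergence of the iterates is assumed, and general nonlinear models are not covered.

## A PROOFS OF KKT CONSISTENCY

### A.1 Averaging and output-space consistency

Let $\bar u$ satisfy Assumption 1. We first record two elementary facts.

**(i)** *For $u$ near $\bar u$, we have $J_{\rm H}(u)=P$ and $N_{\mathcal C}(\Pi(u))=N_{\mathcal C}(\bar y)$. In particular, $r$ is continuous at $\bar u$.*

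The active constraints are constant on $\operatorname{ri}F$, and $N_{\mathcal C}(\bar y)$ spans $T_F^\perp$. For small $e$, we therefore have $\bar y+Pe\in\operatorname{ri}F$ and, by nondegeneracy, $\bar u-\bar y+Qe\in N_{\mathcal C}(\bar y)=N_{\mathcal C}(\bar y+Pe)$. Hence $\Pi(\bar u+e)=\bar y+Pe\in\operatorname{ri}F$.

**(ii)** *Every $a\in\partial s(\bar u)$ satisfies $\langle a,\bar u\rangle\le s(\bar u)$ and $Qa=a$.*

By convexity, it suffices to check $a=0$, which is clear, and $a=n_j$ with $\langle n_j,\bar u\rangle=s(\bar u)$. Such an $n_j$ is active at $q_{\rm R}(\bar u)$, so it lies in $T_F^\perp$ by alignment.

**Proposition 5 (Infinite correction forces a zero gradient).** *Let $u_k\to\bar u$, let $\alpha_k\to0$ in $[0,1]$, and let $t_k\ge0$. If $\sum_kt_kG(u_k,\alpha_k)$ converges and $\sum_kt_k\alpha_k=\infty$, then $\nabla\ell(\bar y)=0$.*

*Proof.* Put $g:=\nabla\ell(\bar y)$ and $\sigma:=\langle g,\bar u\rangle$, and write $\phi,c,s$ for the values at $\bar u$. The gradients $g_k:=\nabla\ell(p_{\rm OA}(u_k;\alpha_k))$ tend to $g$. A piece of the maximum that is inactive at $\bar u$ stays inactive nearby, so $\partial s(u_k)\subseteq\partial s(\bar u)$ for large $k$. After discarding finitely many terms, (i) and (1) give

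$$G(u_k,\alpha_k)=(1-\alpha_k)Pg_k+\alpha_k\phi\big[g+\sigma(c\bar u-a_k/s)+o(1)\big],\qquad a_k\in\partial s(\bar u).$$

The partial sums $S_K:=\sum_{k\le K}t_kG(u_k,\alpha_k)$ are bounded. Divide $S_K$ by $\sum_{k\le K}t_k\to\infty$. Since $G(u_k,\alpha_k)\to Pg$, we get $Pg=0$, that is, $Qg=g$.

Next divide $QS_K$ by $\sum_{k\le K}t_k\alpha_k\to\infty$. The terms $Pg_k$ are annihilated by $Q$. The weighted means of the $a_k$ have a cluster point $a$ in the compact convex set $\partial s(\bar u)$. Since $Qg=g$ and $Qa=a$, the limit equation is

$$g=\sigma\,(a/s-c\,Q\bar u). \tag{4}$$

Take the inner product with $\sigma\bar u$ and use $\langle a,\bar u\rangle\le s$:

$$\sigma^2\le\sigma^2-c\,\|\sigma Q\bar u\|^2.$$

As $c>0$, this gives $\sigma Q\bar u=0$. Hence $\sigma^2=\langle g,\sigma Q\bar u\rangle=0$, and (4) gives $g=0$. □

*Proof of Theorem 2.* By (2), the series $\sum_k\gamma_kG(u_k,\alpha_k)$ converges to $u_0-\bar u$. Suppose $r(\bar u)>0$. By (i), $\psi(r(u_{k-1}))\to\psi(r(\bar u))>0$, so $\sum_k\gamma_k\alpha_k=\infty$. Proposition 5 with $t_k=\gamma_k$ gives $\nabla\ell(\bar y)=0$. Then $r(\bar u)=0$, a contradiction. □

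### A.2 Linear probing

*Proof of Theorem 3.* Fix $i$. For $k\ge1$, let $X_k$ indicate that sample $i$ belongs to both batch $k-1$ and batch $k$, so that $\mathbb EX_k\ge p^2$.

We first check, by a standard truncation argument, that $Z:=\sum_k\gamma_k\eta_kX_k$ is almost surely infinite. Kolmogorov's zero–one law states that a tail event of an independent sequence has probability $0$ or $1$. The event $\{Z<\infty\}$ is a tail event of the batches. If it had probability $1$, some event $E=\{Z\le M\}$ would have probability at least $1-p^2/2$. Then $\mathbb E[X_k\mathbf 1_E]\ge p^2/2$ for all $k$, which gives the contradiction $M\ge\mathbb E[Z\mathbf 1_E]=\infty$.

Fix an outcome on which $Z=\infty$ and the hypotheses hold. Choose $v$ with $\langle h_i,v\rangle=1$ and $\langle h_j,v\rangle=0$ for $j\ne i$. Multiplying (3) by $v$ and summing gives

$$\sum_k\gamma_k\beta_{k,i}\,G_i(W_kh_i,\alpha_k)=(W_0-\bar W)v.$$

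Suppose $\bar r:=r_i(\bar u_i)>0$. By (i), for all large $k$ with $X_k=1$, we have $\mathcal R_{k-1}\ge\bar r/(2\sqrt B)$ and $\beta_{k,i}\ge1/B$. Since $\psi$ is nondecreasing and $Z=\infty$, it follows that $\sum_k\gamma_k\beta_{k,i}\alpha_k=\infty$. Proposition 5 with $u_k=W_kh_i$ and $t_k=\gamma_k\beta_{k,i}$ gives $\nabla\ell_i(\bar y_i)=0$, contradicting $\bar r>0$. There are finitely many samples, so the conclusion holds almost surely for all of them. □

## B A NON-KKT LIMIT WITHOUT ALIGNMENT

*Proof of Proposition 4.* Take

$$\mathcal C=\{y\in\mathbb R^2:y_2\le1,\ 2y_2-y_1\le1\},\qquad \ell(y)=y_2+\tfrac12(y_1-2)^2,\qquad \rho(t)=\frac{t+5}{t+23},$$

and let $\bar u=(2,3)$. For $u=(2+x,3+w)$ near $\bar u$, we have $\Pi(u)=(2+x,1)$, with normal cone $\mathbb R_+(0,1)$. Thus $\bar u$ is stationary for $\ell\circ\Pi$ and satisfies Assumption 1(a), while $r(u)\ge1$ near $\bar u$. It remains to construct a trajectory converging to $\bar u$.

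Near $\bar u$, only the piece with normal $(-1,2)$ attains the maximum in $s$, so $p_{\rm SR}$ is smooth there. For $t$ near $3$, the second coordinate of $p_{\rm SR}(2,t)$ is

$$H(t)=\frac{t(t^2+9)}{2(t-1)(t^2+27)},\qquad H'(3)=0,\quad H''(3)=\frac1{24}.$$

Since $\nabla\ell(p_{\rm OA}(u;\alpha))=(x+O(\alpha),1)$, we have

$$G(u,\alpha)=\Big(x+O(\alpha),\ \alpha\big[H'(3+w)+O(|x|+\alpha)\big]\Big),$$

uniformly for $\alpha\in[0,1]$ and $u$ near $\bar u$. Put $\tau_k:=\gamma_k\alpha_k/48$. By the mean value theorem, there are a neighborhood $V$ of $\bar u$ and a constant $M$ such that, whenever $u_k\in V$ and $\gamma_k\le1$,

$$|x_{k+1}|\le(1-\gamma_k)|x_k|+\gamma_kM\alpha_k,\qquad |w_{k+1}|\le(1-\tau_k)|w_k|+\tau_kM(|x_k|+\alpha_k). \tag{5}$$

Choose $\varepsilon\in(0,1)$ so small that the box $|x|\le M\varepsilon$, $|w|\le M(M+1)\varepsilon$ lies in $V$. Set $u_0=\bar u$, $\gamma_k=\varepsilon(k+1)^{-3/4}$ and $\eta_k=\varepsilon(k+1)^{-1/4}$, so that $\sum_k\gamma_k\eta_k=\infty$. By (5), $u_1$ lies in the box. So do all later iterates, because $\alpha_k\le\varepsilon$ for $k\ge1$. Hence $\alpha_k\ge\psi(1)\eta_k$ and $\sum_k\tau_k=\infty$.

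A nonnegative sequence satisfying $e_{k+1}\le(1-b_k)e_k+b_k\delta_k$, with $b_k\in[0,1]$, $\sum_kb_k=\infty$ and $\delta_k\to0$, tends to zero. Indeed, for each $\delta>0$ we eventually have $(e_{k+1}-\delta)_+\le(1-b_k)(e_k-\delta)_+$. Applying this to (5) gives first $x_k\to0$ and then $w_k\to0$. Thus $u_k\to\bar u$, although $\Pi(\bar u)$ is not a KKT point. □
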